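# The Sample Complexity of Probabilistic Safety in Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn a feedback policy that keeps a linear Gaussian system in an unknown convex safe set with high probability. The learner is compared with the best nonlinear, history-dependent policy facing noise that is larger by a factor $\sigma>1$. Let $N$ measure the dimension, horizon, conditioning and accuracy. We show that the sample complexity is $N^{\Theta(\log N/\log\sigma)}$ for general convex sets and $N^{\Theta(\log N/(\sigma-1))}$ for symmetric ones. These bounds hold from inverse-polynomial values of $\sigma-1$ up to the margins at which they become polynomial. The lower bounds apply to every learner and every form of binary feedback. The upper bounds also hold for running time, and are attained by stochastic gradient descent on a convex policy parametrization. Thus every constant margin has quasi-polynomial cost, and for symmetric sets polynomial cost requires a margin of order $\log N$. Linear feedback achieves that order. Finally, we show that the worst-case margin of linear feedback for symmetric sets in trajectory dimension $d$ is $(2/\pi+o(1))\ln d$.

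## I. Introduction

Safety requirements in reinforcement learning (RL) are usually expressed as bounds on expected cumulative costs [2]. When one violation ruins an episode, it is more natural to bound the probability that the trajectory ever leaves a safe set. Chen, Subramanian and Paternain [1] give gradient estimators for this probability and a primal-dual algorithm that uses them. Their analysis assumes that a nonconvex Lagrangian can be maximized almost globally. They leave running time and sample complexity open.

For finite state spaces, sample complexity bounds are available under cumulative constraints [3] and chance constraints [4]. Continuous systems can be treated by state augmentation and gridding [5], [6], at a cost exponential in the dimension. With linear dynamics and convex constraints one can also use scenario trees, which are exponential in the horizon [7]. Recent first-order methods avoid this when the permitted error is proportional to the horizon [8], [9], but such an error does not control the probability of a single violation. Practical designs therefore restrict attention to linear feedback [10], [11] or polynomial decision rules [12], whose distance from optimality is generally unknown. Learning the safe set first does not help: under a Gaussian distribution, learning a convex set in $\mathbb R^d$ takes $2^{\Omega(\sqrt d)}$ labels [13].

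This paper determines the sample complexity of finding a safe policy for linear Gaussian systems with convex safe sets, up to a constant in the exponent. Section II describes the setting and Section III states the results. Section IV constructs safe sets on which every learner needs quasi-polynomially many samples. Section V gives a convex parametrization of safe policies, and Section VI uses it to match the lower bound. Section VII concludes.

Several ideas come from other fields. Signed averages of noise operators are the method behind Pisier's logarithmic bound on the $K$-convexity constant [14], whose order Bourgain showed to be sharp [15]. Our hard instances use Krivine's representation of a power series by tensor powers [16]. The convex objective is a discrete form of the variational formula of Boué and Dupuis [17], whose convexity was exploited by Borell [18]. Low-degree approximation after Gaussian smoothing is familiar in learning theory [13], [19]. Comparison with amplified noise was used for static chance constraints in [20].

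## II. Problem Formulation

Consider the system
$$S_{t+1}=F_tS_t+B_tA_t+c_t+\sigma W_t,\qquad S_0=0,\quad t=0,\dots,T-1,\tag{1}$$
with states in $\mathbb R^n$, actions in $\mathbb R^m$ and independent standard Gaussian disturbances $W_t$. The true system has $\sigma=1$. No stability is assumed. A trajectory is a vector $z=(s_1,\dots,s_T,a_0,\dots,a_{T-1})\in\mathbb R^d$, where $d=(n+m)T$. The disturbance that produces it is given by the affine map
$$w(z)_t=s_{t+1}-F_ts_t-B_ta_t-c_t.$$
Policies may be randomized and depend on the whole history. A policy is *linear* if $A_t$ is a linear function of $W_0,\dots,W_{t-1}$.

The safe trajectories form a compact convex set $K$ with the origin in its interior. Its gauge is $\|z\|_K=\inf\{r>0:z\in rK\}$. For the closed-loop trajectory $Z$ of (1), write
$$p_\sigma(\pi)=\mathbb P(Z\in K\mid\pi),\qquad p_\sigma^\star=\sup_\pi p_\sigma(\pi).$$
A policy is $(1-\delta)$-safe if $p_1(\pi)\ge1-\delta$. The constraint of [1] corresponds to a product of safe state sets and action sets. A budget on a convex cost can be included in $K$.

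We call the problem *symmetric* if $K=-K$ and $c=0$. An example is a symmetric tube around a nominal trajectory, together with a quadratic cost budget.

Let $L\ge2$ bound $\|F_t\|$, $\|B_t\|$ and $|c_t|$, and suppose that $K$ lies between the centered balls of radii $1/L$ and $L$. Given an accuracy $\eta\le1/10$, the problem has *size* $N$ if $N$ is an integer with $N\ge dL/\eta$.

The learner knows these parameters and the dynamics, but not $K$. A *sample* is the label $\mathbb 1(z\in K)$ of a trajectory of its choice, that is, of a simulation with chosen actions and disturbances. After training it returns a policy, which runs without further labels.

**Definition 1.** A learner has *margin* $\sigma>1$ on a class of problems if, on every problem in the class with $p_\sigma^\star\ge5/6$, it returns with probability at least $2/3$ a policy $\hat\pi$ such that
$$p_1(\hat\pi)\ge p_\sigma^\star-\eta.$$

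When $c=0$, multiplying the noise by $\sigma$ is equivalent to shrinking $K$ to $K/\sigma$. The margin is then an ordinary engineering safety factor. Below, $C$ denotes universal constants.

## III. Properties of Safe Learning

The complexity is governed by the exponent
$$k^\star=\begin{cases}1+\dfrac{\log N}{\log\sigma}&\text{for general problems},\\[2mm]1+\dfrac{\log N}{\sigma-1}&\text{for symmetric problems}.\end{cases}$$
We start with the lower bound.

**Theorem 1.** *There are universal constants $c_0,C_0>0$ such that the following holds for each of the two classes. Let $N\ge C_0$, $\sigma\ge1+N^{-c_0}$ and $k^\star\ge C_0$. Consider any randomized learner that asks at most $N^{c_0k^\star}$ adaptive yes/no questions about $K$, of any kind. Then there is a problem of size $N$ in the class, with $\eta=1/10$, on which*
$$p_\sigma^\star\ge1-e^{-N^{c_0}},\qquad \mathbb P\big(p_1(\hat\pi)\le N^{-c_0}\big)\ge0.9.$$
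*The problem is time-invariant, $K$ is a product of state and action sets, and the first inequality is achieved by a stationary Markov policy.*

Theorem 1 covers every RL method that sees $K$ only through the safety indicators of its episodes. It also limits parametrizations: a policy family described by $N^{c_0k^\star}$ bits fails on some problem, however its parameters are chosen. The next result shows that the bound is tight.

**Theorem 2.** *For each class and every $\sigma\ge1+1/N$, Algorithm 1 has margin $\sigma$. Training and running its policy take $N^{O(k^\star)}$ samples and arithmetic operations. For symmetric problems with $\sigma\ge C\log N$, the policy can be taken linear.*

Consequently, polynomial sample complexity is possible for general problems exactly when $\sigma=N^{\Omega(1)}$, and for symmetric problems exactly when $\sigma=\Omega(\log N)$. On symmetric problems, no learner with polynomially many samples improves on the worst-case margin of linear feedback by more than a constant factor.

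The margin of linear feedback can be found asymptotically, with no dependence on $L$.

**Theorem 3.** *Fix $0<\epsilon<2/\pi$, and let $\delta=\delta_d\to0$ with $\log(1/\delta)=o(\log d)$. For all large $d$:*

*(a) If $\sigma\ge(2/\pi+\epsilon)\ln d$, every symmetric problem of dimension at most $d$ with $p_\sigma^\star\ge1-\delta$ has a $(1-2\delta)$-safe linear policy.*

*(b) If $\sigma=(2/\pi-\epsilon)\ln d$, some symmetric problem of dimension at most $d$ with $p_\sigma^\star\ge1-\delta$ has no $(1-2\delta)$-safe linear policy.*

*Proof.* See Appendix C. ∎

## IV. Hard Safe Sets

We construct a convex set that forces the action to correlate with a random polynomial of the disturbance, even after the disturbance is divided by $\sigma$. The polynomial has only high-degree terms, which makes it hard to predict.

Put
$$D=\lfloor N^{1/17}\rfloor,\qquad b=\frac1{2\sigma-1},\qquad \kappa=D^{-1/4}.$$
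For small $c_0$ and large $C_0$, the hypotheses of Theorem 1 imply $1+D^{-1/10}\le\sigma\le D^{1/10}$, and hence
$$1/\sigma-b\ge4\kappa.\tag{2}$$

**Lemma 1.** *Under these hypotheses there are an integer $k$ with $k^\star/C\le k\le\sqrt D$ and a polynomial $q(t)=\sum_{j\ge k}q_jt^j$ with $\Gamma:=\sum_jj|q_j|\le D$ such that, on $[-1,1]$,*
$$t-q(t)\le b\quad\text{(general class)},\qquad |t-q(t)|\le b\quad\text{(symmetric class)}.$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.*

**Step 1: random features.** For a unit vector $x\in\mathbb R^D$, define
$$\phi(x)=\big(|q_j|^{1/2}x^{\otimes j}\big)_j,\qquad \psi(x)=\big(\operatorname{sign}(q_j)|q_j|^{1/2}x^{\otimes j}\big)_j.$$
Then $\langle\psi(x),\phi(x')\rangle=q(\langle x,x'\rangle)$. Both maps have norm at most $\sqrt\Gamma$. They are also $\sqrt\Gamma$-Lipschitz, because $1-t^j\le j(1-t)$ on $[-1,1]$. By the Sudakov–Fernique inequality, their images together with the origin form a set of Gaussian width $O(\sqrt{\Gamma D})$.

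Let $G$ have $m=D^4$ rows and independent $\mathcal N(0,1/m)$ entries. With probability at least $0.99$, such a matrix preserves all distances in a set of Gaussian width $\omega$ up to $C\omega/\sqrt m$ [21, Prop. 9.3.2]. By polarization, with that probability all unit vectors $x,x'$ satisfy
$$\big|\langle G\psi(x),G\phi(x')\rangle-q(\langle x,x'\rangle)\big|\le C\Gamma\sqrt{D/m},\qquad |G\phi(x)|,\ |G\psi(x)|\le\tfrac32\sqrt\Gamma.\tag{3}$$
The error in (3) is $o(\kappa)$.

**Step 2: the problem.** Let $T=2$, $g=D^{10}$ and $R=2\sqrt D$. The state is $(s^1,s^2,s^3)\in\mathbb R^D\times\mathbb R^D\times\mathbb R^m$, and its noise-free update is
$$(s^1,s^2,s^3)\mapsto(0,\ gs^1,\ ga).$$
Write $v=s^2/(g\sigma\sqrt D)$ and $u=s^3/g$, where $\sigma$ is the fixed margin. An action is safe if $|a|\le R$. A state is safe if $|s^1|\le2\sigma\sqrt D$, $|v|\le2$, $|u|\le R$ and
$$\langle x,v\rangle-\langle G\psi(x),u\rangle\le b+\kappa\quad\text{for all unit vectors }x.\tag{4}$$
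In the symmetric class we bound the absolute value in (4). The resulting set $K$ is convex, and symmetric when required. Under (3) we may take $L=D^{12}$. Since $d\le5D^4$, the problem has size $N$.

Let $X=W_0^1/|W_0^1|$, which is uniform on the sphere. Call the noise *typical* if
$$\big||W_t^1|/\sqrt D-1\big|\le\kappa/2\quad\text{and}\quad|W_t|\le2\sqrt n,\qquad t=0,1.$$
This fails with probability at most $Ce^{-\kappa^2D/C}$.

**Step 3: a safe policy at noise level $\sigma$.** Play $a=G\phi(s^1/|s^1|)$, and $a=0$ when $s^1=0$. Suppose that (3) holds and the noise is typical. At time 1 the left side of (4) is $o(\kappa)$, because $g$ is large. At time 2 it differs from $\langle x,X\rangle-q(\langle x,X\rangle)$ by at most $\kappa/2+o(\kappa)$. Lemma 1 gives (4), and the norm constraints hold as well. This proves the bound on $p_\sigma^\star$.

**Step 4: a fixed policy at noise level 1.** Now typical noise gives $\langle X,v\rangle\ge1/\sigma-\kappa$ at time 2. Take $x=X$ in (4) and use (2). Under (3), a safe trajectory with typical noise must satisfy
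$$\langle G\psi(X),U\rangle\ge\kappa,\qquad U:=A_1\mathbb 1(|A_1|\le R).\tag{5}$$

Fix a policy independently of $G$, and let
$$\Psi(G)=\big(\mathbb E\langle G\psi(X),U\rangle^2\big)^{1/2},$$
where the expectation is over the noise and the policy's randomization. Then $\mathbb E_G\Psi\le R\sqrt{\Gamma/m}$.

Moreover, $\Psi$ is the supremum of the linear forms $G\mapsto\mathbb E[h\langle G\psi(X),U\rangle]$ over all $h$ with $\mathbb Eh^2\le1$. With primes denoting an independent copy, each form has variance
$$\frac1m\mathbb E\big[hh'\langle U,U'\rangle\langle\psi(X),\psi(X')\rangle\big]\le\frac{R^2\Gamma}{m}\big(\mathbb E\langle X,X'\rangle^{2k}\big)^{1/2}\le\frac{R^2\Gamma}{m}D^{-k/4}.$$
The first inequality uses Cauchy–Schwarz and $|\langle\psi(x),\psi(x')\rangle|\le\Gamma|\langle x,x'\rangle|^k$. The second uses
$$\mathbb E\langle X,X'\rangle^{2k}\le(2k-1)!!/D^k\le(k/D)^k$$
and $k\le\sqrt D$. For $Q\le D^{k/4}$, Gaussian concentration therefore gives
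$$\mathbb P_G\big(\Psi>5R\sqrt{\Gamma/m}\big)\le e^{-Q-5}.\tag{6}$$

**Step 5: all outputs of the learner.** Fix the randomness used in training, including the noise of any training episodes. A learner asking $Q\le D^{k/4}$ questions then has at most $2^Q$ possible outputs, and this list does not depend on $G$. By (6), with probability at least $0.99$ all of them have $\Psi\le10/D$. On this event and (3), Chebyshev's inequality and (5) give
$$p_1(\hat\pi)\le100D^{-3/2}+Ce^{-\sqrt D/C}.$$
Averaging over matrices satisfying (3) yields one $G$ for which this holds with probability at least $0.9$ over training. Finally, $D^{k/4}\ge N^{c_0k^\star}$ for small $c_0$. ∎

## V. A Convex Parametrization of Safe Policies

The safety probability is not concave in the policy. We obtain a convex problem by optimizing the policy jointly with a perturbation of the noise.

Fix an integer $M$. Let $\xi=(\xi_{t,j})$, for $0\le t<T$ and $1\le j\le M$, be independent standard Gaussian vectors in $\mathbb R^n$, ordered lexicographically. For any such array put $\bar y_t=M^{-1/2}\sum_jy_{t,j}$. Write $\|\cdot\|_2$ for the $L^2$ norm over $\xi$.

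**Definition 2.** A *plan* is a pair $(Z,V)$ of square-integrable functions of $\xi$, with values in $\mathbb R^d$ and $\mathbb R^{nTM}$, such that:

1. the action $A_t$ in $Z$ depends only on the blocks $\xi_{s,j}$ with $s<t$;
2. $V_{t,j}$ depends only on blocks strictly preceding $(t,j)$;
3. $w(Z)=\bar\xi+\bar V$.

A plan defines a policy for the true system. After observing $W_t$, the controller draws standard Gaussian blocks $Y_{t,1},\dots,Y_{t,M}$ conditioned on $\bar Y_t=W_t$. It computes $\xi_{t,j}=Y_{t,j}-V_{t,j}(\xi)$ in order, and plays $A_{t+1}(\xi)$. The array $Y$ is standard Gaussian, and condition 3 shows that the realized trajectory is $Z(\xi)$.

For $\gamma\in(0,1)$, set $\Lambda=\gamma^{-1}\ln(8/\eta)$ and define
$$f(z)=\Lambda\big(\|z\|_K-1+\gamma\big)_+,\qquad J(Z,V)=\mathbb Ef(Z)+\tfrac12\|V\|_2^2.$$
Plans form an affine space on which $J$ is convex. A small value of $J$ certifies safety.

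**Lemma 2.** *The policy of a plan satisfies $p_1\ge e^{-J(Z,V)}-\eta/8$.*

*Proof.* By condition 2, $\xi\mapsto\xi+V(\xi)$ is a bijection preserving Lebesgue measure. Changing variables, the closed-loop expectation of $e^{-f}$ equals
$$\mathbb E\exp\big(-f(Z)-\langle\xi,V\rangle-\tfrac12|V|^2\big),$$
where $\xi$ is standard Gaussian. Condition 2 also gives $\mathbb E\langle\xi,V\rangle=0$, so Jensen's inequality bounds this below by $e^{-J}$. Finally, $e^{-f}\le\mathbb 1_K+\eta/8$. ∎

We next show that low-degree plans lose almost nothing. Let $P_k$ be the orthogonal projection onto polynomials in $\xi$ of degree at most $k$. For $|\rho|\le1$, let
$$U_\rho h(\xi)=\mathbb E_{\xi'}h\big(\rho\xi+\sqrt{1-\rho^2}\,\xi'\big).$$
This operator multiplies the degree-$j$ Hermite component by $\rho^j$ and preserves membership in $K$. Neither $U_\rho$ nor $P_k$ introduces dependence on new variables.

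For symmetric sets we may also use signed averages of the $U_\rho$. For a signed measure $\nu$, write $\|\nu\|$ for its total variation and $\nu_j=\int\rho^j\,d\nu$.

**Lemma 3.** *Let $\sigma\ge8$, $\ell=\lceil\log_2(\sigma N^8)\rceil$ and $k=\lceil8e\ell/\sigma\rceil$. There is a signed measure $\nu$ on $[-1,1]$ with $\|\nu\|\le3/4$ and $\nu_1=1/\sigma$, such that $|\nu_j|\le1/\sigma$ for all $j\ge0$ and $|\nu_j|\le N^{-8}$ for $j>k$.*

*Proof.* See Appendix B. ∎

Use this value of $k$ for symmetric problems with $\sigma\ge8$, and $k=\lceil32\log N/\log\sigma\rceil$ otherwise. In every case $k=O(k^\star)$.

**Proposition 1.** *Let $\gamma=N^{-3}$, $M=N^{16}$, $\sigma\ge1+1/N$ and $p_\sigma^\star\ge5/6$. There is a plan of degree at most $k$ with $\|Z\|_2+\|V\|_2\le L+2$ and*
$$J(Z,V)\le-\ln(p_\sigma^\star-\eta/8)+\eta/8.$$

*Proof.*

**Step 1: transport.** By fixing the random seed of a nearly optimal policy, choose a deterministic $\pi$ with $p:=p_\sigma(\pi)\ge p_\sigma^\star-\eta/8>4/5$. Condition a standard Gaussian array $y$ on the event that $\pi$ is safe under the disturbance $\sigma\bar y$. The resulting law has relative entropy $\ln(1/p)$ with respect to the Gaussian law.

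Let $\xi\mapsto\xi+\Delta(\xi)$ be the increasing triangular (Knothe–Rosenblatt) map onto this law. Talagrand's inequality, in its triangular form [22], [23], bounds the mean squared displacement of this map by twice the relative entropy:
$$\|\Delta\|_2^2\le2\ln(1/p)<0.67^2.\tag{7}$$
Let $Z^0(\xi)$ be the trajectory of $\pi$ under the transported disturbance. It lies in $K$ almost surely, satisfies condition 1, and has $w(Z^0)=\sigma(\bar\xi+\bar\Delta)$.

**Step 2: smoothing.** We construct $Z^1$ and $V^1$ such that
$$Z^1\in(1-\gamma)K,\qquad w(Z^1)=\bar\xi+\bar V^1-\gamma c,\qquad\|V^1\|_2\le\|\Delta\|_2,\tag{8}$$
and $\|Z^1-P_kZ^1\|_2\le LN^{-8}$.

For symmetric problems with $\sigma\ge8$, put $H=\int U_\rho\,d\nu$, $Z^1=HZ^0$ and $V^1=\sigma H\Delta$. The operator $H$ multiplies degree $j$ by $\nu_j$, and symmetry gives $Z^1\in\|\nu\|K$. All the claims follow from Lemma 3.

In the remaining cases the mean $\mu=\mathbb E\bar\Delta$ needs a correction. The compact convex set $w(K)/\sigma$ has Gaussian measure at least $4/5$. By the separation theorem it contains the centered ball of radius $0.84$. Since $|\mu|<0.67$, some $z^-\in K$ has $w(z^-)=-\sigma\mu$. Set
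$$s=(1-\gamma)\sigma,\qquad\lambda=\frac{s-1}{2s},\qquad\rho=\frac2{s+1},$$
and define
$$Z^1=(1-\gamma)\big[(1-\lambda)U_\rho Z^0+\lambda z^-\big],\qquad V^1=\mathbb E\Delta+\rho^{-1}U_\rho(\Delta-\mathbb E\Delta).$$
The identities $(1-\lambda)s=1/\rho$ and $(1-2\lambda)s=1$ give the equation in (8). The norm bound holds because each Hermite component of $\Delta$ is multiplied by at most one. Finally, $s\ge\sqrt\sigma$ implies $\rho\le\sigma^{-1/4}$, so $\rho^k\le N^{-8}$.

In both cases $Z^1$ satisfies condition 1, and $V^1_{t,j}$ depends only on blocks up to and including $(t,j)$.

**Step 3: truncation.** Apply $P_k$ to $Z^1$ and $V^1$. This preserves the equation in (8). Write $P_kV^1=V'+V''$, where $V'_{t,j}$ is the conditional expectation given the blocks preceding $(t,j)$. The blocks of $V''$ are orthogonal martingale differences, so $e:=\bar V''$ satisfies $\|e\|_2\le M^{-1/2}$.

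Obtain $Z$ from $P_kZ^1$ by subtracting $e_t$ from the state at time $t+1$. With $e_{-1}=0$, set
$$V_{t,j}=V'_{t,j}+M^{-1/2}(F_te_{t-1}-\gamma c_t).$$
Then $(Z,V)$ is a plan of degree at most $k$. Since $Z^1\in(1-\gamma)K$, subadditivity of the gauge gives
$$J(Z,V)\le\Lambda\,\mathbb E\|P_kZ^1-Z^1\|_K+\frac{\Lambda L}{\sqrt M}+\frac12\Big(\|\Delta\|_2+\frac L{\sqrt M}+\gamma|c|\Big)^2.\tag{9}$$
We have $\|z\|_K\le L|z|$, $\Lambda\le N^4$, $\max(L,|c|)\le\eta N$ and $N\ge40$. Hence (7) bounds the right side of (9) by $\ln(1/p)+\eta/8$. The same estimates give $\|Z\|_2\le L+1$ and $\|V\|_2\le1$. ∎

## VI. Learning Safe Policies

Let $h(\xi)$ be the vector of orthonormal Hermite polynomials of degree at most $k$. It has $N^{O(k)}$ entries. Write $Z=\theta_Zh(\xi)$ and $V=\theta_Vh(\xi)$.

The conditions of Definition 2 are linear equations in $\theta=(\theta_Z,\theta_V)$. Let $\Theta$ be the intersection of their solution set with the ball of radius $L+2$. Projection onto $\Theta$ requires only linear algebra.

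> **Algorithm 1: Convex Safe Policy Gradient**
>
> **Input:** $\theta\in\Theta$, step size $\alpha$, number of steps $I$, smoothing radius $r=N^{-7}$.
>
> 1. Repeat $I$ times:
>    - Draw $\xi$ and an independent standard Gaussian $\zeta\in\mathbb R^d$. Put $z=\theta_Zh(\xi)$.
>    - Evaluate $f(z)$ and $f(z+r\zeta)$ by bisection on safety labels.
>    - Put $\hat g=r^{-1}\big(f(z+r\zeta)-f(z)\big)\,\zeta\,h(\xi)^\top$.
>    - Update $\theta\leftarrow\operatorname{Proj}_\Theta\big[\theta-\alpha(\hat g,\theta_V)\big]$.
> 2. Return the policy of the average iterate.

*Proof of Theorem 2.* The function $f$ is convex and $\Lambda L$-Lipschitz. Replacing it by $\mathbb Ef(\cdot+r\zeta)$ changes $J$ by at most $\Lambda Lr\sqrt d\le\eta N^{-2}$.

With exact evaluations, $(\hat g,\theta_V)$ is an unbiased gradient of this smoothed convex objective [24]. Its second moment is at most
$$3\Lambda^2L^2d^2\,\mathbb E|h|^2+(L+2)^2=N^{O(k)}.$$
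Bisection with $O(k\log N)$ labels evaluates the gauge to relative error $N^{-Ck}$ for any prescribed $C$, which makes the resulting bias negligible.

By the standard bound for averaged projected stochastic gradient descent [25], there are choices $I=N^{O(k)}$ and $\alpha=N^{-O(k)}$ for which the average iterate $\hat\theta$ satisfies
$$\mathbb E\big[J(\hat\theta)-\min_\Theta J\big]\le\eta/24.$$
By Markov's inequality, the gap is at most $\eta/8$ with probability at least $2/3$. Proposition 1 and Lemma 2 then give
$$p_1(\hat\pi)\ge(p_\sigma^\star-\eta/8)e^{-\eta/4}-\eta/8\ge p_\sigma^\star-\eta.$$
Each iteration, and each execution of the policy, costs $N^{O(k)}$ operations.

For symmetric problems with $\sigma\ge C\log N$, Lemma 3 has $k=1$. The actions are then affine in $W$ and in the controller's auxiliary Gaussian variables. The trajectory has the form $\mathcal LW+Z'$, with $Z'$ independent of $W$. Keeping only the terms in $W$ gives a linear policy with trajectory $\mathcal LW$. By Anderson's inequality [26], this policy is at least as safe. ∎

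## VII. Conclusions

For linear Gaussian systems with unknown convex safe sets, learning a safe policy with any constant margin takes $N^{\Theta(\log N)}$ samples. A convex stochastic gradient method attains this rate, and remains optimal as the margin varies. On symmetric sets, linear feedback has the best order of margin available at polynomial cost.

Two questions remain. First, we treat performance as a convex budget that must hold together with safety; maximizing expected return under the constraint, as in [1], is not covered by our upper bound. Second, Theorem 1 limits the information acquired in training. It does not decide whether polynomial time is possible when $K$ has a short known description, or when the controller may query $K$ online.

## Appendix

### A. Proof of Lemma 1

In each construction, the range of $\sigma$ gives $k\le\sqrt D$. Rounding affects $k$ by at most a constant factor, because $k^\star\ge C_0$.

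*General class.* Let $k$ be the largest even integer with $b^{-k}\le\sqrt D$, and put $q(t)=b(t/b)^k$. Then $q\ge0$, and $q(t)\ge t$ for $t\ge b$. Hence $t-q(t)\le b$. Also $\Gamma\le k\sqrt D\le D$. Since $\sigma\le1/b\le\sigma^2$, we have $k\asymp\log D/\log\sigma$.

*Symmetric class, $\sigma\ge1.1$.* Put $a=b/2$ and $k=\lfloor(b/4)\ln D\rfloor\asymp k^\star$. Let $h$ consist of the terms of degree below $k$ in the Taylor series of $\arcsin$. Its coefficients are nonnegative and sum to at most $\pi/2$. Define
$$q(t)=t-a\,h(\sin(t/a)).$$
Then $q(t)=O(t^k)$ at zero, and $|t-q(t)|\le\pi b/4<b$ on the real line. Majorizing the coefficients of $\sin$ by those of $\sinh$ gives
$$\Gamma\le h'(\sinh(1/a))\cosh(1/a)\le\tfrac\pi2ke^{k/a}\le D.$$
A sufficiently long truncation of this power series is the required polynomial.

*Symmetric class, $\sigma<1.1$.* Let $\ell$ be the largest even integer with $b^\ell\ge1/2$. Then $\ell\ge2$ and $\ell\asymp1/(\sigma-1)$. With $r=\lfloor\log_9\sqrt D\rfloor$, define
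$$h(v)=\sum_{i=r}^{2r}\binom{2r}{i}v^i(1-v)^{2r-i},\qquad q(t)=t\,h(t^\ell),\qquad k=\ell r.$$
We have $0\le h\le1$ on $[0,1]$ and $h\ge1/2$ on $[1/2,1]$. Thus $|t-q(t)|\le b$ for $|t|\le b$, and $|t-q(t)|\le1/2\le b$ for $b\le|t|\le1$. The absolute values of the coefficients of $h$ sum to at most $9^r$, so $\Gamma\le(2k+1)\sqrt D\le D$. ∎

### B. Proof of Lemma 3

Put $\rho=2/\sigma\le1/4$. On polynomials $q$ of degree at most $\ell$, with the supremum norm over $[-1/2,1/2]$, consider the functional
$$\mathcal F(q)=\frac12\sum_{j\le k,\ j\text{ odd}}q_j\rho^j.$$
V. A. Markov's coefficient inequality [27] gives $|q_j|\le(2\ell)^j\|q\|_\infty/j!$. Since $k\ge4e\rho\ell$,
$$|\mathcal F(q)|\le\frac{|q(\rho)-q(-\rho)|}{4}+\frac{\|q\|_\infty}2\sum_{j>k}\Big(\frac{2e\rho\ell}{j}\Big)^j\le\frac34\|q\|_\infty.$$
By the Hahn–Banach and Riesz theorems, $\mathcal F$ is represented by a signed measure $\nu$ on $[-1/2,1/2]$ with $\|\nu\|\le3/4$. Its moments up to order $\ell$ are those prescribed by $\mathcal F$. For $j>\ell$, we have $|\nu_j|\le2^{-\ell}\le1/(\sigma N^8)$. ∎

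### C. Proof of Theorem 3

Both parts use the fact that $\tanh$ maps the strip $|\operatorname{Im}s|<\pi/4$ conformally onto the unit disc.

*Part (a).* Let $\tau=(2/\pi+\epsilon/2)\ln d$ and $s_i=(i+\frac12)\pi/\tau$ for $i\in\mathbb Z$. Let $\nu^0$ place mass $(-1)^i/(\tau s_i^2)$ at $\tanh s_i$. These are the weights of the classical interpolation proof of Bernstein's inequality [28], and $\|\nu^0\|=\tau$.

Integrate $\tanh^j(s)/(s^2\cos\tau s)$ around the strip. The residues sum to $\mathbb 1(j=1)-\nu_j^0$. On the boundary, $|\tanh s|=1$ and $|\cos\tau s|\ge\sinh(\pi\tau/4)$. Therefore, uniformly in $j\ge0$,
$$|\nu_j^0-\mathbb 1(j=1)|\le Ce^{-\pi\tau/4}=Cd^{-1/2-\pi\epsilon/8}.$$
For a small fixed $\gamma>0$ and large $d$, the measure $\nu=\nu^0/(\sigma\nu_1^0)$ has $\|\nu\|\le1-\gamma$, $\nu_1=1/\sigma$ and $|\nu_j|\le1/\sigma$ for all $j$.

Repeat the proof of Proposition 1 with this measure, $k=1$ and $\eta=\delta$. By John's theorem there is a Euclidean norm with $|z|_E\le\|z\|_K\le\sqrt d\,|z|_E$. Parseval's identity in this norm gives
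$$\mathbb E\|P_1Z^1-Z^1\|_K\le\sqrt d\,\sup_{j\ge2}|\nu_j|\le Cd^{-\pi\epsilon/8}.$$
Both $\Lambda$ and $1/\delta$ are $d^{o(1)}$. Taking $M$ large in (9) therefore yields $J\le\ln(1/p)+\delta/8$, where $p\ge1-9\delta/8$. Lemma 2 gives $p_1\ge1-2\delta$. Anderson's inequality makes the policy linear, as in the proof of Theorem 2.

*Part (b).* Put $\tau=(2/\pi-\epsilon/2)\ln d$, $r=1-1/\tau$ and $b=1/(\tau-1)$. Define
$$q(t)=t-b\sin\big(\tau\operatorname{artanh}(rt)\big).$$
On $[-1,1]$, we have $|t-q(t)|\le b$ and $|q(t)|\le C\tau^2|t|^3$. The sine term is bounded by $e^{\pi\tau/4}$ on the disc of radius $1/r$. Cauchy's estimates give
$$\Gamma\le\tau^2e^{\pi\tau/4}=d^{1/2-\pi\epsilon/8+o(1)}.$$
Take $D=\lceil\tau^6\rceil$, $m=\lfloor d/5\rfloor$ and $\kappa=\tau^{-2}$. Truncate $q$ to a polynomial with uniform error at most $D^{-2}$.

Use the construction of Section IV, replacing $\psi$ by
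$$\tilde\psi(x)=\psi(x)-D\,\mathbb E[\psi(X)X^\top]x.$$
This map satisfies $\mathbb E[\tilde\psi(X)X^\top]=0$. By Bessel's inequality, its norm and Lipschitz constant are at most $2\sqrt{D\Gamma}$. Rotational invariance gives
$$\langle\tilde\psi(x),\phi(x')\rangle=q(\langle x,x'\rangle)-\beta\langle x,x'\rangle,\qquad\beta=D\,\mathbb E[X_1q(X_1)]=O(\tau^2/D)=o(\kappa).$$
The argument for (3) now supplies a matrix $G$ that preserves these inner products up to $CD\Gamma\sqrt{D/m}=o(\kappa)$.

Build the symmetric problem of Step 2 with sufficiently large $R$ and $g$. Its dimension is $4(D+m)\le d$. Step 3 gives $p_\sigma^\star\ge1-Ce^{-\tau^2/C}\ge1-\delta$.

Under any linear policy, $u$ at time 2 is linear in the disturbances. Hence $\mathbb E\langle G\tilde\psi(X),u\rangle=0$. Taking $x=X$ in (4), we obtain at noise level 1
$$(b+\kappa)\,\mathbb E\|Z\|_K\ge\mathbb E\langle X,v\rangle=\frac{1-o(1)}\sigma.$$
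Thus $\mathbb E\|Z\|_K\ge(1-o(1))\tau/\sigma$, which is bounded away from 1 from above.

If the policy were $(1-2\delta)$-safe, Borell's lemma [29] for the Gaussian vector $Z$ would give
$$\mathbb P(\|Z\|_K>s)\le\Big(\frac{2\delta}{1-2\delta}\Big)^{(s+1)/2},\qquad s\ge1.$$
Integrating yields $\mathbb E\|Z\|_K\le1+o(1)$, a contradiction. ∎

## References

[1] W. Chen, D. Subramanian, and S. Paternain, "Probabilistic constraint for safety-critical reinforcement learning," arXiv:2306.17279.

[2] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall, 1999.

[3] C. Liu, Y. Li, and L. F. Yang, "Near-optimal sample complexity for online constrained MDPs," arXiv:2602.15076.

[4] C. Lu and H. Yi, "Learning chance-constrained MDPs with Bellman distributional certificates," arXiv:2609.30856.

[5] N. Schmid, M. Fochesato, S. H. Q. Li, T. Sutter, and J. Lygeros, "Computing optimal joint chance constrained control policies," arXiv:2312.10495.

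[6] N. Schmid et al., "Joint chance constrained safe-optimal control," arXiv:2606.30829.

[7] A. Shapiro and A. Nemirovski, "On complexity of stochastic programming problems," in *Continuous Optimization*. Springer, 2005.

[8] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv:2506.15392.

[9] S. Cetin, Y. Chen, and D. A. Goldberg, "Online stochastic packing and combinatorial allocation with general correlations," arXiv:2508.13458.

[10] E. Cinquemani, M. Agarwal, D. Chatterjee, and J. Lygeros, "On convex problems in chance-constrained stochastic model predictive control," arXiv:0905.3447.

[11] M. Bartos et al., "Stochastic MPC with online-optimized policies and closed-loop guarantees," arXiv:2502.06469.

[12] D. Bampou and D. Kuhn, "Scenario-free stochastic programming with polynomial decision rules," *IEEE CDC-ECC*, 2011.

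[13] A. Klivans, R. O'Donnell, and R. Servedio, "Learning geometric concepts via Gaussian surface area," *FOCS*, 2008.

[14] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[15] J. Bourgain, "On martingales transforms in finite dimensional lattices with an appendix on the K-convexity constant," *Math. Nachr.*, vol. 119, 1984.

[16] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.*, vol. 31, 1979.

[17] M. Boué and P. Dupuis, "A variational representation for certain functionals of Brownian motion," *Ann. Probab.*, vol. 26, 1998.

[18] C. Borell, "Diffusion equations and geometric inequalities," *Potential Anal.*, vol. 12, 2000.

[19] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos, "Smoothed analysis for learning concepts with low intrinsic dimension," *COLT*, 2024.

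[20] A. Nemirovski and A. Shapiro, "Scenario approximations of chance constraints," in *Probabilistic and Randomized Methods for Design under Uncertainty*. Springer, 2006.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[23] V. I. Bogachev, A. V. Kolesnikov, and K. V. Medvedev, "Triangular transformations of measures," *Sb. Math.*, vol. 196, 2005.

[24] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, vol. 17, 2017.

[25] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, 2009.

[26] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

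[27] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

[28] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[29] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, vol. 12, 1974.
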